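# Ensemble Divergence Estimation via $k$-Nearest Neighbors: The Variance Left by the Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted ensembles of $k$-nearest neighbor ($k$-nn) plug-in estimators cancel the bias caused by the boundary of the support. We show that, for the usual divergence integrands, they cannot cancel the variance that it causes. We work on the unit cube in dimension $d\ge3$, with two samples of size about $N$ and deterministic weights. For the Kullback–Leibler divergence between two uniform densities, the least variance of an ensemble is asymptotic to $\sigma_d^2N^{-(d+2)/(d+1)}$, with an explicit constant. The minimum is over all weights of subexponential size on $o(N)$ neighbors. For bounded weights and $\log^2N\le k=o(N)$, a lower bound of the same order holds at every positive Lipschitz null density, for every smooth $f$-divergence generator $\varphi$ of polynomial growth with $\varphi''(1)>0$ and $\varphi'(1)\ne0$. It fails if $\varphi'(1)=0$. When $\varphi'(1)\neq0$, tests that compare such an ensemble with deterministic thresholds miss some infinitely smooth perturbations of the null at every divergence level $o(N^{-(d+2)/(2d+2)})$. For the Kullback–Leibler divergence and sufficiently smooth densities this detection rate is attained, and it is polynomially worse than the minimax rate.

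## I. Introduction

Estimates of information divergence are often used to decide whether two samples have the same distribution. Nearest neighbor estimators are popular for this task because they are simple to compute [1], [2], [3]. Their main weakness is a slowly decaying bias, especially when the support has a boundary.

Moon, Sricharan and Hero [4] address this weakness without locating the boundary. Following [5], they combine plug-in estimators for several values of $k$, with weights that are computed offline and cancel the leading bias terms. For densities on $[0,1]^d$ with smoothness $s>d/2$ and suitable integrands, they obtain the parametric mean squared error (MSE) rate $O(1/N)$. They also state a central limit theorem, whose proof treats the case of equal densities, and they propose it for hypothesis testing.

The power of such a test depends on the variance under the null hypothesis. There the coefficient of $1/N$ vanishes, and [4] does not identify the next term. Since the weights can remove any fixed number of bias terms, one might expect that they can also make the null variance nearly as small as $N^{-2}$.

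We show that this is false for the standard Kullback–Leibler (KL) and Rényi integrands. A neighborhood of radius $h$ contributes variance $1/(N^2h^d)$ from the interior and $h/N$ from a layer along the boundary. No signed combination of radii improves on the balance of these two terms. For the KL divergence at the uniform null we find the best constant, and we construct ensembles that approach it while keeping the parametric rate on smooth densities. For bounded weights and growing $k$, we then derive the corresponding limit on detection.

Several previous works are closely related. Berrett, Samworth and Yuan [6] and Berrett and Samworth [7] prove efficiency of weighted $k$-nn estimators. The latter note that convergence is faster when the densities are equal, and their central limit theorem excludes that case. The lower bounds of Birgé and Massart [8] concern the worst case over a smoothness class and do not constrain the variance at a given null. Samworth [9] optimizes $k$-nn weights for classification. Bhattacharya [10] and Kanekar [11] study the power of tests that count edges of the $k$-nn graph.

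The nearest precedent is due to Hall [12]. For one-sample tests on an interval based on $m$-spacings, he found that end effects limit the power once $m$ exceeds order $\sqrt N$. We know of no earlier lower bound on the null variance that covers signed ensembles, where such effects could cancel.

Our proofs use Szegő's extremal theorem [13], the Hoeffding decomposition as used by Efron and Stein [14], and Ingster's random-sign alternatives [15]. Harmonic measure also determines exponents in other extrapolation and estimation problems [16], [17].

Section II defines the estimators. Section III states the results, and Section IV evaluates the exponents. The proofs are in the appendices. Variance is denoted by $\mathbb V$, the volume of the unit ball by $c_d$, and the ball of radius $r$ about $x$ by $B_r(x)$. The constants $c,C>0$ may change from line to line.

## II. The Plug-in Estimator and Its Ensembles

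### A. The $k$-nn Estimator

Throughout, $d\ge3$ and $\mathcal S=[0,1]^d$. For densities $f_1,f_2$ on $\mathcal S$, let
$$G=\int_{\mathcal S}\varphi\big(f_1(x)/f_2(x)\big)f_2(x)\,dx .$$
We observe independent i.i.d. samples $X_1,\dots,X_N\sim f_2$ and $Y_1,\dots,Y_M\sim f_1$. We take $M=N-1$, as in the proof of the central limit theorem in [4].

Let $\rho_{1,k}(i)$ be the Euclidean distance from $X_i$ to its $k$th nearest neighbor among the $Y_j$. Let $\rho_{2,k}(i)$ be the corresponding distance among the other $X_j$. The leave-one-out plug-in estimator and its ensembles are
$$\hat G_k=\frac1N\sum_{i=1}^N\varphi\left(\frac{\rho_{2,k}(i)^d}{\rho_{1,k}(i)^d}\right),\qquad \hat G_w=\sum_kw_k\hat G_k,\qquad\sum_kw_k=1 .$$
The weights are real and deterministic, and they may depend on $N$. We write $k_{\min}$ and $k_{\max}$ for the smallest and largest $k$ with $w_k\ne0$.

### B. Assumptions

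We use the following conditions.

- $(\mathcal A.1)$: $\varphi\in C^3(0,\infty)$, $\varphi(1)=0$, $\varphi''(1)>0$, and $|\varphi(t)|\le C(t^C+t^{-C})$.
- $(\mathcal A.2)$: $k_{\max}=o(N)$ and $\log\|w\|_1=o(N)$.
- $(\mathcal A.3)$: $k_{\max}=o(N)$, $k_{\min}\ge\log^2N$, and $\|w\|_1=O(1)$.

Neither condition on the weights limits the number of ensemble members. The ensembles of [4] use a fixed number of values $k\asymp N^{\gamma}$ with $0<\gamma<1$, so they satisfy $(\mathcal A.3)$ whenever their weights are bounded.

The KL integrand $-\log t$ satisfies $(\mathcal A.1)$ and has $\varphi'(1)\ne0$. The same is true of $1-t^\alpha$ for $0<\alpha<1$, which is, up to sign and a constant, the Rényi integrand in the experiments of [4].

For an integer $s$ and fixed constants $0<\epsilon_0<1<K$, let $\Sigma_s$ be the set of densities that are at least $\epsilon_0$ on $\mathcal S$ and extend to functions with $C^s(\mathbb R^d)$ norm at most $K$.

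The critical scales are
$$h_*=N^{-\frac1{d+1}},\qquad\delta_N=N^{-\frac{d+2}{2d+2}},\qquad\text{so that}\quad \delta_N^2=\frac{h_*}N=\frac1{N^2h_*^d}=h_*^{d+2}.\tag{1}$$

## III. Limits of Weighted Ensemble Estimation

### A. The Least Variance

Let $Z,Z'$ be independent and uniform on the unit ball, and let $m(\tau)=\Pr(Z_1>-\tau)$. For complex $p$, write $z=p/d$ and define
$$H(p)=\int_0^2\tau^{p-1}\Big(1-\mathbb E\big[1_{\{\tau+Z_1>0\}}\,m(\tau+Z_1)^{-1-z}\big]\Big)d\tau,\qquad \Lambda(p)=\mathbb E|Z-Z'|^p .$$
On the two edges of the strip $-d/2<\operatorname{Re}p<1/2$, set
$$W_+(y)=\frac{2d}\pi|H(p)|^2\qquad\text{at }p=\tfrac12+iy,$$
$$W_-(y)=\frac1{2\pi dc_d}\left(\frac2{|1+z|^2}+\Big|(1+z)\Lambda(p)-\frac1{1+z}\Big|^2\right)\qquad\text{at }p=-\tfrac d2+iy .$$
The harmonic measure of this strip at $p=0$ has the densities
$$\omega_\pm(y)=\frac{\sin\beta}{(d+1)(\cosh2\beta y\mp\cos\beta)},\qquad\beta=\frac\pi{d+1},$$
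on the right and left edges. Their masses are $d/(d+1)$ and $1/(d+1)$. Define
$$\sigma_d^2=\exp\left(\int_{\mathbb R}\omega_+\log\frac{W_+}{\omega_+}\,dy+\int_{\mathbb R}\omega_-\log\frac{W_-}{\omega_-}\,dy\right).\tag{2}$$

**Theorem 1.** *We have $0<\sigma_d<\infty$. Let $\varphi(t)=-\log t$ and let $f_1=f_2$ be uniform on $\mathcal S$. Every ensemble satisfying $(\mathcal A.2)$ has*
$$\liminf_{N\to\infty}\ \delta_N^{-2}\,\mathbb V[\hat G_w]\ge\sigma_d^2 .$$

The constant is sharp, and requiring bias cancellation does not increase it.

**Theorem 2.** *Let $\varphi(t)=-\log t$, let $\eta>0$, and let $s\ge(d+2)/2$ be an integer. There is an ensemble satisfying $(\mathcal A.3)$, with $k_{\min}\asymp k_{\max}\asymp N^{1/(d+1)}$, that has the following properties.*

*(a) If $f_1=f_2$ is uniform, then $\limsup\delta_N^{-2}\,\mathbb V[\hat G_w]\le\sigma_d^2+\eta$.*

*(b) Uniformly over $f_1,f_2\in\Sigma_s$,*
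$$\mathbb E\big[(\hat G_w-G)^2\big]=O\left(\frac GN+\delta_N^2\right).$$

For bounded weights, the order in Theorem 1 depends neither on the logarithm nor on the uniform density. It is decided by $\varphi'(1)$.

**Theorem 3.** *Assume $(\mathcal A.1)$ and $(\mathcal A.3)$. Let $f_1=f_2=f$, where $f$ is positive and Lipschitz on $\mathcal S$.*

*(a) If $\varphi'(1)\ne0$, there is a constant $C$ such that, for all $\tau>0$,*
$$\limsup_{N\to\infty}\ \sup_x\ \Pr\big(|\hat G_w-x|\le\tau\delta_N\big)\le C\tau .$$
*In particular, $\liminf\delta_N^{-2}\,\mathbb V[\hat G_w]>0$.*

*(b) If $\varphi'(1)=0$, then $\mathbb V[\hat G_w]=O\big(\log^3N/(Nk_{\min})\big)$.*

Replacing $\varphi(t)$ by $\varphi(t)-\varphi'(1)(t-1)$ leaves $G$ unchanged. By part (b), this replacement permits null variance $O(N^{-2+\eta})$ for any $\eta>0$. The lower bound can therefore be avoided by changing the integrand, although not by changing the weights.

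### B. Hypothesis Testing

Fix linearly independent functions $g_1,g_2\in C_c^\infty((\frac14,\frac34)^d)$ with integral zero.

**Theorem 4.** *(a) Assume the conditions of Theorem 3(a), and let $\epsilon_N^2=o(\delta_N)$. There are angles $\vartheta_N$ such that the alternatives*
$$f_2=f,\qquad f_1=f+\epsilon_N(g_1\cos\vartheta_N+g_2\sin\vartheta_N)$$
*have $G\asymp\epsilon_N^2$ and satisfy*
$$\sup_x\big|\Pr\nolimits_{f_1,f_2}(\hat G_w\le x)-\Pr\nolimits_{f,f}(\hat G_w\le x)\big|\to0 .$$
*If $f$ is uniform, any angles will do.*

*(b) For the ensemble of Theorem 2 and fixed $t>0$, reject the null when $\hat G_w>t\delta_N$. Uniformly over $f_1,f_2\in\Sigma_s$ with either $f_1=f_2$ or $G\ge2t\delta_N$, the error probability is at most $C/t^2+o(1)$.*

Consider any test that accepts when $\hat G_w$ lies in a deterministic interval. By part (a), its power against these alternatives exceeds its size by at most $o(1)$. This holds even if the interval is chosen with knowledge of $f$. We make no claim about arbitrary data-dependent thresholds.

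### C. Proof Sketches

For Theorem 1, we encode the weights in an analytic function $F$ with $F(0)=1$. The bias constraints are conditions on $F(1),F(2),\dots$. The boundary variance is $N^{-1}$ times a weighted squared norm of $F$ on the line $\operatorname{Re}p=1/2$. The interior variance is $N^{-2}$ times such a norm on $\operatorname{Re}p=-d/2$. The origin lies between these lines, so the two norms cannot both be small. The bias constraints lie outside the strip, which is why they cost nothing in Theorem 2.

For Theorems 3 and 4, we show that a small perturbation of $f_1$ only translates the distribution of $\hat G_w$, up to $o(\delta_N)$. Some perturbation that is statistically close to the null translates it by a multiple of $\delta_N$. This forces the null distribution to be spread out on that scale.

## IV. Numerical Comparison

Over Hölder classes of smoothness $s$, the minimax squared $L^2$ separation for two-sample testing is $N^{-4s/(4s+d)}$ [15], [18]. For densities bounded above and below, the KL divergence is comparable to the squared $L^2$ distance. The table lists the exponent $e$ for which divergences of order $N^{-e}$ are detectable when $s=d$. The entries are exact values, not simulations.

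| $d$ | Best KL ensemble under $(\mathcal A.3)$ | Minimax test |
|---|---|---|
| 3 | $5/8$ | $4/5$ |
| 7 | $9/16$ | $4/5$ |
| 20 | $11/21$ | $4/5$ |

As $s\to\infty$ the minimax exponent tends to $1$, while the ensemble exponent does not change. Theorem 4(a) gives a polynomial gap whenever $s>(d+2)/4$. This includes the entire range $s>d/2$ in which [4] obtains the parametric rate.

## V. Conclusion

We determined the least null variance of weighted $k$-nn estimators of the KL divergence for the uniform density on the cube, including the constant. For bounded weights and growing $k$, we extended the lower bound to Lipschitz null densities and smooth generators with $\varphi'(1)\ne0$, and showed that it limits the power of threshold tests. Centering the generator removes the variance obstruction. We have not determined whether a centered ensemble can be calibrated to give a minimax test.

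## References

[1] L. F. Kozachenko and N. N. Leonenko, "Sample estimate of the entropy of a random vector," *Probl. Inf. Transm.*, vol. 23, 1987.

[2] Q. Wang, S. R. Kulkarni, and S. Verdú, "Divergence estimation for multidimensional densities via $k$-nearest-neighbor distances," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[3] B. Póczos and J. Schneider, "On the estimation of $\alpha$-divergences," *AISTATS*, 2011.

[4] K. R. Moon, K. Sricharan, and A. O. Hero III, "Ensemble estimation of distributional functionals via $k$-nearest neighbors," arXiv:1707.03083, 2017.

[5] K. Sricharan, D. Wei, and A. O. Hero III, "Ensemble estimators for multivariate entropy estimation," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[6] T. B. Berrett, R. J. Samworth, and M. Yuan, "Efficient multivariate entropy estimation via $k$-nearest neighbour distances," *Ann. Statist.*, vol. 47, 2019.

[7] T. B. Berrett and R. J. Samworth, "Efficient functional estimation and the super-oracle phenomenon," *Ann. Statist.*, vol. 51, 2023.

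[8] L. Birgé and P. Massart, "Estimation of integral functionals of a density," *Ann. Statist.*, vol. 23, 1995.

[9] R. J. Samworth, "Optimal weighted nearest neighbour classifiers," *Ann. Statist.*, vol. 40, 2012.

[10] B. B. Bhattacharya, "Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs," *Ann. Statist.*, vol. 48, 2020.

[11] R. R. Kanekar, "Power properties of the two-sample test based on the nearest neighbors graph," arXiv:2504.10719, 2025.

[12] P. Hall, "On powerful distributional tests based on sample spacings," *J. Multivariate Anal.*, vol. 19, 1986.

[13] J. B. Garnett, *Bounded Analytic Functions*. Academic Press, 1981, Chs. II and IV.

[14] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.*, vol. 9, 1981.

[15] Yu. I. Ingster, "Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics," *Theory Probab. Appl.*, vol. 31, 1987.

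[16] H. J. Brown and Y. Grabovsky, "On feasibility of extrapolation of completely monotone functions," arXiv:2401.15178, 2024.

[17] J. Lu, "Optimal linear functional estimation for proportionally high-dimensional linear models," arXiv:2610.06875, 2026.

[18] E. Arias-Castro, B. Pelletier, and V. Saligrama, "Remember the curse of dimensionality: The case of goodness-of-fit testing in arbitrary dimension," *J. Nonparametr. Stat.*, vol. 30, 2018.

[19] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

## Appendix A: The Boundary Layer

In Appendices A–C, $\varphi(t)=-\log t$. Let $\mu_{i,x}(r)$ be the $f_i$-mass of $B_r(x)$, and let $r_{i,x}$ be its inverse function. Given $X_1=x$, the variable $\mu_{i,x}(\rho_{i,k}(1))$ has the law of $U_k\sim\mathrm{Beta}(k,N-k)$.

Put $Q(u)=\sum_kw_k\Pr(U_k>u)$. This is a polynomial with $Q(0)=1$. Writing the logarithm as an integral of $dr/r$ gives
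$$\mathbb E\hat G_w=d\int_{\mathcal S}f_2(x)\int_0^{\sqrt d}\big[Q(\mu_{1,x}(r))-Q(\mu_{2,x}(r))\big]\frac{dr}r\,dx .\tag{3}$$

For the uniform density, write $\mu_x(r)=|B_r(x)\cap\mathcal S|$. Define the following kernels, with $r$ ranging over $(0,\sqrt d)$:
$$\psi(y)=d\iint_{x\in\mathcal S\cap B_r(y)}Q'(\mu_x(r))\,dx\,\frac{dr}r,\qquad J(y,y')=d\int_{r>|y-y'|}Q'(\mu_y(r))\frac{dr}r,$$
$$L(y,y')=d\iint_{x\in\mathcal S\cap B_r(y)\cap B_r(y')}Q''(\mu_x(r))\,dx\,\frac{dr}r .$$
Substitute $f_i=1+u_i$ in (3), where each $u_i$ is bounded with integral zero. The terms of degrees one and two are
$$\langle\psi,u_1-u_2\rangle+\tfrac12\langle u_1,Lu_1\rangle+\langle u_2,Ju_1\rangle-\tfrac12\langle u_2,(L+J+J^\top)u_2\rangle .$$
The same mean equals $\mathbb E\big[\hat G_w\prod_j(1+u_1(Y_j))\prod_i(1+u_2(X_i))\big]$ under the uniform null. Comparing coefficients identifies the Hoeffding components of orders one and two. Their total variance is
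$$\Big(\frac1M+\frac1N\Big)\mathbb V[\psi(X_1)]+\frac{\|L^\circ\|_2^2}{2M(M-1)}+\frac{\|J^\circ\|_2^2}{MN}+\frac{\|(L+J+J^\top)^\circ\|_2^2}{2N(N-1)},\tag{4}$$
where $^\circ$ denotes centering in each variable. By orthogonality, (4) is at most $\mathbb V[\hat G_w]$.

Now let $Q$ be any compactly supported $C^2$ function on $[0,\infty)$ with $Q(0)=1$, and let $r$ range over $(0,\infty)$. If $\mathcal S$ is replaced by $\mathbb R^d$, then $\psi=-1$, and $J,L$ become radial functions $J_\infty,L_\infty$ of $y-y'$. If $\mathcal S$ is replaced by the half-space $\{y_1>0\}$, then $\psi(y)=-1+\chi(y_1)$, where
$$\chi(t)=d\int_0^\infty c_dr^d\,\mathbb E\Big[1_{\{t/r+Z_1>0\}}Q'\big(c_dr^dm(t/r+Z_1)\big)-Q'(c_dr^d)\Big]\frac{dr}r .$$
For $\operatorname{Re}p>-d$, define
$$F(p)=-\int_0^\infty(u/c_d)^{p/d}Q'(u)\,du ,$$
so that $F(0)=1$. Set
$$I_+(F)=\int|F(\tfrac12+iy)|^2W_+(y)\,dy,\qquad I_-(F)=\int|F(-\tfrac d2+iy)|^2W_-(y)\,dy .$$

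**Lemma 5.** *We have*
$$4d\int_0^\infty\chi^2\,dt=I_+(F),\qquad\tfrac12\|L_\infty\|_2^2+\|J_\infty\|_2^2+\tfrac12\|L_\infty+2J_\infty\|_2^2=I_-(F).$$

*Proof.* For $\gamma>0$, a substitution and an integration by parts give
$$d\int_0^\infty r^p\,c_dr^d\,Q'(\gamma c_dr^d)\frac{dr}r=-\gamma^{-1-z}F(p),\qquad d\int_0^\infty r^p(c_dr^d)^2Q''(c_dr^d)\frac{dr}r=(1+z)F(p).$$
Put $t=\tau r$ in the definition of $\chi$. The integrand vanishes for $\tau\ge2$, so
$$\int_0^\infty\chi(t)t^{p-1}dt=H(p)F(p),\qquad\operatorname{Re}p>0 .$$
Since $\mathbb E|Z|^p=1/(1+z)$, Fubini's theorem also gives
$$\int_{\mathbb R^d} J_\infty(v)|v|^pdv=-\frac{F(p)}{1+z},\qquad\int_{\mathbb R^d} L_\infty(v)|v|^pdv=(1+z)\Lambda(p)F(p).$$
We apply Plancherel's theorem in the variables $\log t$ and $\log|v|$. It gives $\int\chi^2=\frac1{2\pi}\int|HF|^2(\frac12+iy)\,dy$ and, for a radial function $R$,
$$\|R\|_2^2=\frac1{2\pi dc_d}\int_{\mathbb R}\Big|\int_{\mathbb R^d} R(v)|v|^{-d/2+iy}dv\Big|^2dy .$$
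The left side of the second identity equals $2\|J_\infty\|_2^2+\|L_\infty+J_\infty\|_2^2$. Both identities follow. ∎

## Appendix B: Proof of Theorem 1 (Lower Bound)

**The constant.** The function $4^{-p}H(p)$ is bounded and analytic on $\operatorname{Re}p\ge1/2$. It is not identically zero, because
$$\lim_{p\downarrow0}pH(p)=1-\mathbb E\big[1_{\{Z_1>0\}}/m(Z_1)\big]=1-\log2 .\tag{5}$$
Here we used that $m(Z_1)$ is uniform on $(0,1)$. It follows that $\log W_+$ is integrable against $dy/(1+y^2)$ [13]. Also $c/(1+y^2)\le W_-\le C(1+y^2)$. Since $\omega_\pm$ decay exponentially, both integrals in (2) are finite.

**Localization.** Fix a small $r_0>0$, and put $u_0=2^{-d-1}c_dr_0^d$. We have $\Pr(U_k>u)=\Pr(\mathrm{Bin}(M,u)<k)$. By $(\mathcal A.2)$ and the Chernoff bound, $Q,Q',Q''$ are $O(e^{-cN})$ on $[u_0,1]$.

Multiply $Q$ by a smooth cutoff that equals $1$ on $[0,u_0]$ and $0$ beyond $2u_0$. This changes $\psi,J,L$ uniformly by $O(e^{-cN})$. After the change, only radii $r\le r_0$ contribute. Let $F$ be the transform of the modified $Q$.

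The function $\psi+1$ is now supported on a set of measure $O(r_0)$. By Cauchy–Schwarz,
$$\mathbb V[\psi(X_1)]\ge(1-Cr_0)\int_{\mathcal S}(\psi+1)^2\ge(1-Cr_0)\,2d\int_0^\infty\chi^2 .$$
The second step keeps only the points that are within $2r_0$ of exactly one of the $2d$ faces.

Each kernel in (4) vanishes for $|y-y'|>2r_0$. By Cauchy–Schwarz again, centering removes at most a fraction $Cr_0^d$ of its squared norm. For $y$ at distance at least $4r_0$ from the boundary, the kernels equal their versions on $\mathbb R^d$. Thus (4) and Lemma 5 give
$$\mathbb V[\hat G_w]\ge(1-Cr_0)\left(\frac{I_+(F)}N+\frac{I_-(F)}{N^2}\right)-O(e^{-cN}).\tag{6}$$

**The extremal inequality.** The function $F$ is bounded and analytic on the closed strip, and $F(0)=1$. Hence $\int\log|F|^2d\omega\ge0$, where $\omega$ is harmonic measure at $0$. Jensen's inequality for the probability measure $\omega$ now gives
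$$\frac{I_+(F)}N+\frac{I_-(F)}{N^2}\ge\exp\left(\int\omega_+\log\frac{W_+}{N\omega_+}\,dy+\int\omega_-\log\frac{W_-}{N^2\omega_-}\,dy\right)=\sigma_d^2\,N^{-\frac d{d+1}-\frac2{d+1}} .$$
The right side is $\sigma_d^2\delta_N^2$. Substitute this in (6), let $N\to\infty$, and then let $r_0\to0$. ∎

## Appendix C: Proof of Theorem 2 (Upper Bound)

### A. The Weights

Szegő's theorem [13] states that, for an integrable $V\ge0$ on the unit circle with normalized arc length,
$$\inf\Big\{\int|P|^2V:\ P\text{ a polynomial},\ P(0)=1\Big\}=\exp\int\log V .$$
Let $\gamma$ map the strip conformally onto the disc, with $\gamma(0)=0$. It is a Möbius function of $e^{2i\beta p}$, and it is bounded and analytic on a slightly wider strip.

Apply Szegő's theorem to the weight $|e^{p^2}|^2W_\pm/\omega_\pm$, transported to the circle by $\gamma$. This weight is integrable. Its geometric mean is $\sigma_d^2$, because $\int\operatorname{Re}(p^2)\,d\omega=0$. We obtain a function $F_0(p)=e^{p^2}P(\gamma(p))$ with $F_0(0)=1$ and
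$$I_+(F_0)+I_-(F_0)<\sigma_d^2+\eta .\tag{7}$$

By Mellin inversion, $F_0(p)=\int_0^\infty t^p\nu(t)\,dt$, where $t^{x+1}\nu(t)$ is a Schwartz function of $\log t$ for each $x\in[-d/2,1/2]$. We make three changes, renormalizing to $F_0(0)=1$ after each. All three preserve (7).

1. Truncate $\nu$ smoothly to a large compact subset of $(0,\infty)$. The truncations converge in the Schwartz topology, and $W_\pm$ grow at most polynomially.
2. Replace $\nu$ by its real part. The forms $I_\pm$ are convex and the functions $W_\pm$ are even.
3. Multiply $F_0$ by $\prod_{j=1}^{s-1}(1-e^{R(p-j)})$ with $R$ large. This replaces $\nu$ by a finite combination of its dilates. The product tends to $1$ uniformly on the strip as $R\to\infty$.

Now $\nu\in C_c^\infty(0,\infty)$ is real, and $F_0(1)=\dots=F_0(s-1)=0$. Put
$$\Theta(x)=\int_{t^d>x}\nu(t)\,dt,\qquad k_*=c_dNh_*^d,\qquad\theta(n)=\Theta(n/k_*),\qquad w_k=\theta(k-1)-\theta(k).$$
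These weights sum to one, have bounded $\ell^1$ norm, and are supported on $k\asymp k_*\asymp N^{1/(d+1)}$.

We have $Q(u)=\mathbb E\,\theta(\mathrm{Bin}(M,u))$, and the derivatives of $Q$ are multiples of binomial averages of differences of $\theta$. Hence $Q(c_dh_*^dx)\to\Theta(x)$ uniformly, together with two derivatives in $x$. Outside a fixed compact subset of $(0,\infty)$, the errors are $O(e^{-ck_*})$.

In particular, $h_*^{-j}\sum_kw_k\mathbb EU_k^{j/d}\to0$ for $1\le j<s$. Choose $s-1$ fixed functions in $C_c^\infty(0,\infty)$ whose moments against $x^{j/d-1}$, $1\le j<s$, form an invertible matrix. Adding $o(1)$ multiples of them to $\Theta$ makes the constraints exact:
$$\sum_kw_k\,\mathbb EU_k^{j/d}=0,\qquad1\le j<s .\tag{8}$$
The preceding properties are unchanged.

### B. The Variance

Let $f_1,f_2\in\Sigma_s$. Let $n_i^Y(r)$ and $n_i^X(r)$ count the $Y$ points and the other $X$ points in $B_r(X_i)$. Then
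$$\hat G_w=\frac dN\sum_i\int_0^\infty\big[\theta(n_i^Y(r))-\theta(n_i^X(r))\big]\frac{dr}r .$$
Let $q\in\{2,3\}$. The variance in the Hoeffding components of order at least $q$ is bounded by the sum, over sets of $q$ observations, of the mean squared $q$-fold resampling difference. Each such difference is a signed sum of $2^q$ iterated differences obtained by inserting $q$ points into the remaining sample.

By the Chernoff bound and a covering of $\mathcal S$, the following hold outside an event of probability $O(e^{-ck_*})$. Insertions affect the integrands only for $ch_*\le r\le Ch_*$, and every ball of radius $Ch_*$ contains $O(k_*)$ points. The exceptional event is negligible, since logarithms of interpoint distances have bounded moments.

The iterated difference then vanishes unless the $q$ points are within $2Ch_*$ of each other. This has probability $O(h_*^{d(q-1)})$. In that case $O(k_*)$ existing centers each contribute $O(N^{-1}k_*^{-q})$, and each inserted center contributes $O(N^{-1}k_*^{1-q})$. The components of order at least $q$ therefore have variance
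$$O\big(N^qh_*^{d(q-1)}N^{-2}k_*^{2-2q}\big)=O\big(N^{-1}k_*^{1-q}\big).\tag{9}$$
This is $O(\delta_N^2)$ for $q=2$ and $o(\delta_N^2)$ for $q=3$.

At the uniform null, the variance is thus (4) plus $o(\delta_N^2)$. Up to negligible tails, $\psi+1$ is bounded and supported within $Ch_*$ of the boundary. Likewise $J$ and $L$ are $O(h_*^{-d})$ and supported on $|y-y'|\le Ch_*$. Points near two faces contribute $O(h_*^2)$ to $\int(\psi+1)^2$. Rescaling by $h_*$ and applying Lemma 5 gives
$$\mathbb V[\hat G_w]=\frac{h_*}N\,I_+(F_0)+\frac{I_-(F_0)}{N^2h_*^d}+o(\delta_N^2).$$
Together with (1) and (7), this proves part (a).

For general $f_1,f_2\in\Sigma_s$, the first Hoeffding components are given by the first variations of (3). With respect to $f_1$ and $f_2$, these are
$$d\iint_{x\in B_r(y)}f_2(x)Q'(\mu_{1,x}(r))\,dx\frac{dr}r,$$
$$d\int\big[Q(\mu_{1,y}(r))-Q(\mu_{2,y}(r))\big]\frac{dr}r-d\iint_{x\in B_r(y)}f_2(x)Q'(\mu_{2,x}(r))\,dx\frac{dr}r .$$
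Both are bounded. At distance more than $Ch_*$ from the boundary, we may freeze the densities at $y$ with error $O(h_*)$. The two variations then become $-f_2/f_1$ and $\log(f_2/f_1)+1$.

The first components therefore have variance $O((\|f_1-f_2\|_2^2+h_*)/N)$. Since $\|f_1-f_2\|_2^2\le CG$, equation (9) gives $\mathbb V[\hat G_w]=O(G/N+\delta_N^2)$.

### C. The Bias

**Lemma 6.** *For $f_1,f_2\in\Sigma_s$ and $i\in\{1,2\}$, the function*
$$b_i(h)=\int_{\mathcal S}f_2(x)\log\big(r_{i,x}(h^d)/h\big)\,dx$$
*extends to a $C^s$ function on some interval $[0,h_0]$. The interval and the $C^s$ norm are uniform over the class.*

*Proof.* Extend the densities beyond $\mathcal S$. By a smooth partition of unity and symmetry, we may replace the factor $f_2$ by a $C^s$ function that vanishes when any coordinate exceeds $2/3$. We may then replace $\mathcal S$ by the positive orthant.

For $I\subset\{1,\dots,d\}$, let $\mu_x^I$ and $r_x^I$ be the mass and radius when only the constraints $x_j\ge0$, $j\in I$, are imposed. For small $h$, all the ratios $r_x^I(h^d)/h$ lie in $[2\kappa,1/(2\kappa)]$ for a fixed $\kappa>0$. By inclusion–exclusion,
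$$\log\frac{r_{i,x}}h=\sum_{I'}\sum_{I\subset I'}(-1)^{|I'\setminus I|}\log\frac{r_x^I}h .$$
The inner sum vanishes if $x_j>h/\kappa$ for some $j\in I'$. We may therefore multiply it by $\prod_{j\in I'}\zeta(x_j/h)$, where $\zeta$ is smooth, has compact support, and equals $1$ on $[0,1/\kappa]$. We then treat each pair $(I,I')$ separately.

Write
$$\log\frac{r_x^I}h=\log\kappa+\int_\kappa^{1/\kappa}1\{\mu_x^I(h\rho)<h^d\}\frac{d\rho}\rho .$$
The constant term contributes a $C^s$ function of $h$, as the substitution $x_j=hy_j$, $j\in I'$, shows. In the other term, substitute $x_j=h\rho y_j$ for $j\in I'$. The $y_j$ range over a bounded set, and the condition in the indicator becomes
$$\rho^d\int_{|v|<1,\ y_j+v_j>0\ (j\in I)}f_i(x+h\rho v)\,dv<1 .$$
The domain of this integral does not depend on $(\rho,h)$. The left side is therefore $C^s$ in $(\rho,h)$, uniformly in the remaining variables. For small $h$, its $\rho$-derivative is bounded below by a positive constant.

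By the implicit function theorem, the condition reads $\rho<R(h)$, with $R$ uniformly $C^s$. Integrating in $\rho$ and then in the remaining variables gives $h^{|I'|}$ times a $C^s$ function. ∎

We have $\mathbb E\hat G_k=d\,\mathbb E\big[(b_1-b_2)(U_k^{1/d})\big]$ and $d(b_1-b_2)(0)=G$. The functions $b_i$ are bounded on $(0,1)$. By Taylor's theorem and (8), the bias of $\hat G_w$ is
$$O\Big(\sum_k|w_k|\,\mathbb EU_k^{s/d}\Big)=O(h_*^s)=O(\delta_N).$$
This proves part (b). ∎

## Appendix D: Proofs of Theorems 3 and 4 (General Generators and Testing)

### A. Preliminaries

Let $f_2=f$ and $f_1=f+g$, where $\int g=0$ and $|g|\le\epsilon f$ with $\epsilon\to0$. Put
$$h_k=(k/N)^{1/d},\qquad\Phi(\ell)=\varphi(e^{-\ell}),\qquad a=\Phi'(0)=-\varphi'(1),\qquad b=\Phi'(0)+\Phi''(0)=\varphi''(1).$$
All estimates are uniform over the values of $k$ allowed by $(\mathcal A.3)$. We omit errors that are smaller than every power of $N^{-1}$.

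In this appendix, $\mu_x(r)$ is the $f$-mass of $B_r(x)$ and $r_x$ is its inverse. For $r\le1/2$,
$$\mu_x(r)\asymp r\mu_x'(r)\asymp r^d,\qquad|\mu_x''(r)|\le Cr^{d-2},\tag{10}$$
where the last bound is understood as a Lipschitz bound on $\mu_x'$. To verify it, write $\mu_x'(r)$ as $r^{d-1}$ times the integral of $f(x+r\vartheta)$ over directions $\vartheta$. For $d\ge3$, each coordinate of a uniform direction has a bounded density. Hence the directions that leave $\mathcal S$ between radii $r$ and $r'$ have measure $O(|r'-r|/r)$.

The $i$th summand of $\hat G_k$ is $\Psi_{X_i}(V_{1,i},V_{2,i})$, where
$$V_{j,i}=\mu_{X_i}(\rho_{j,k}(i)),\qquad\Psi_x(v,v')=\Phi\big(d\log(r_x(v)/r_x(v'))\big).$$
We project every $V_{j,i}$ onto $[k/(2N),2k/N]$. This changes the estimator with probability $O(Ne^{-ck})$. The change is negligible in $L^2$, by the growth bound in $(\mathcal A.1)$ and the moments of the beta distribution. On this range, (10) shows that $\Psi_x$ has bounded first and second derivatives in $(\log v,\log v')$.

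We also use a standard consequence of Chernoff bounds and the law of uniform spacings. For samples from $f$, the following hold with probability $1-O(N^{-10})$:

- Every $V_{j,i}$ equals $(k/N)\big(1+O(\sqrt{\log N/k})\big)$.
- Resampling one specified observation changes the values $\log V_{j,i}$ at $O(k)$ other centers, each by $O(\log N/k)$.

**Proof of Theorem 3(b).** If $a=0$, then on this event the summands are $O(\log N/k)$, and their first derivatives are $O(\sqrt{\log N/k})$. Resampling one observation changes $\hat G_k$ by $O(N^{-1}k^{-1/2}\log^{3/2}N)$. The Efron–Stein inequality gives $\mathbb V[\hat G_k]=O(\log^3N/(Nk))$. The triangle inequality in $L^2$ completes the proof. ∎

### B. Small Perturbations Act as Translations

**Lemma 7.** *Let $N^{-1}\le\epsilon\le(\log N)^{-2}$. There is a random variable $T$, whose law depends on $\epsilon$ but not on $g$, such that*
$$\mathbb E\big[(\hat G_w-\mathbb E\hat G_w-T)^2\big]\le C\epsilon/N .$$

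*Proof.* Retain each $Y_j$ independently with probability $(1-\epsilon)f(Y_j)/f_1(Y_j)$. The law of the retained sample does not depend on $g$. Let $\tilde G_k$ be the projected estimator computed from it, using the value $2k/N$ if fewer than $k$ points remain. Let $T$ be $\sum_kw_k\tilde G_k$ minus its mean. It suffices to show that $D=\hat G_k-\tilde G_k=N^{-1}\sum_iD_i$ has variance $O(\epsilon/N)$.

*One summand.* Condition on the $X$ sample and fix a center $x$. In the coordinate $v=\mu_x(|Y-x|)$, retained points have density $1-\epsilon$ on $[0,1]$, and discarded points have density at most $2\epsilon$. Let $U(v)$ be the total mass of $[0,v]$, and let $\pi(v)$ be the discarded fraction of that mass. Then $\pi(v)+v|\pi'(v)|\le C\epsilon$.

Let $V$ and $\tilde V$ be the coordinates of the $k$th point and of the $k$th retained point. Given $V$, the number $n$ of discarded points among the first $k$ has mean $k\pi(V)+O(\epsilon)$ and variance $O(k\epsilon)$.

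Given $V$ and $n$, the difference $\tilde V-V$ is $(1-U(V))/(1-\epsilon)$ times the $n$th order statistic of $M-k$ uniform variables. It is zero if $n=0$. This description fails only on the negligible event that fewer than $k$ points are retained. Hence $\mathbb E(\tilde V-V)\le Ck\epsilon/N$, and
$$\mathbb E\big[(\tilde V-V-q(V))^2\big]\le\frac{Ck\epsilon}{N^2},\qquad q(v)=\frac{k\pi(v)(1-U(v))}{(1-\epsilon)(N-k)} .$$

For $v\asymp k/N$, we have $|q|\le Ck\epsilon/N$ and $|q'|\le C\epsilon$. The function $v\mapsto\Psi_x(v,v')-\Psi_x(v+q(v),v')$ therefore has Lipschitz constant $C\epsilon N/k$. Since $\mathbb V[V]\le Ck/N^2$, we obtain
$$\mathbb V[D_i\mid X]\le C\epsilon/k .$$

*Covariances.* Given $X$, the term $D_i$ depends only on the marked $Y$ points in a ball of mass $O(k/N)$. Consider two disjoint such balls, and two functions of a single observation, each constant outside its own ball. After subtracting these constants, their product is zero. Cauchy–Schwarz then bounds their correlation by $Ck/N$.

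The maximal correlation of independent copies of a pair equals that of one pair [19]. The same bound therefore holds for the correlation of $D_i$ and $D_j$. The expected fraction of pairs $(i,j)$ whose balls intersect is also $O(k/N)$. Thus $\mathbb E\,\mathbb V[D\mid X]\le C\epsilon/N$.

*The conditional mean.* We have $\mathbb E[D\mid X]=N^{-1}\sum_i\bar D(X_i,V_{2,i})$ for a deterministic function $\bar D$. Both $\bar D$ and its derivative in $\log V_{2,i}$ are bounded by $C\,\mathbb E|\log(\tilde V/V)|\le C\epsilon$. The resampling bound above and the Efron–Stein inequality give variance $O(\epsilon^2\log^2N/N)=O(\epsilon/N)$. ∎

We use the lemma with $\epsilon=C\delta_N^{1/2}=Ch_*^{(d+2)/4}$. Since $d\ge3$, the error $C\epsilon/N$ is then $o(\delta_N^2)$.

### C. The Size of the Translation

Let $\Delta_k(g)$ be the mean of $\hat G_k$ under $(f+g,f)$ minus its mean under $(f,f)$.

**Lemma 8.** *There are uniformly bounded functions $\psi_k$, not depending on $g$, with the following properties.*

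*(i) $\Delta_k(g)=\int g\psi_k+O(\epsilon\|g\|_1)$.*

*(ii) At distance at least $Ch_k$ from the boundary, $\psi_k(y)=-a+o(1)$. If $y_1/h_k\to0$ and the other coordinates of $y$ lie in $[\frac14,\frac34]$, then $\psi_k(y)\to-a\log2$.*

*(iii) If $g$ is supported in $[\frac14,\frac34]^d$, then $R_k=\Delta_k(g)-\int g\psi_k$ is $O(\epsilon^2)$. Suppose also that $g$ has Lipschitz constant $C\epsilon/h$, and has integral zero on each cube of a grid of side $h$. Then both of the following estimates hold:*
$$R_k=\frac b2\int\frac{g^2}f+O\Big(\frac{\epsilon^2h_k}h\Big)+o(\epsilon^2),\qquad R_k=O\Big(\frac{\epsilon^2h}{h_k}\Big)+o(\epsilon^2).$$

*Proof.* Let $A_x(v)=v^{-1}\int_{B_{r_x(v)}(x)}g$. Let $U,U'$ be independent copies of $U_k$, restricted at negligible cost to $[2k/(3N),3k/(2N)]$. Then
$$\Delta_k(g)=\int f(x)\,\mathbb E\big[\Psi_x(V,U')-\Psi_x(U,U')\big]dx,\qquad\text{where }V(1+A_x(V))=U .$$
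Write $\partial$ for differentiation in the logarithm of the first argument, and define
$$\psi_k(y)=-\mathbb E\Big[\frac1U\int_{|x-y|<r_x(U)}f(x)\,\partial\Psi_x(U,U')\,dx\Big].$$
This is bounded by (10). The function $vA_x(v)$ is $\epsilon$-Lipschitz, so $\log(V/U)=-A_x(U)(1+O(\epsilon))$. Since $\int|A_x(U)|\,dx\le C\|g\|_1$, part (i) follows.

For (ii), note that $\partial\Psi_x$ equals $\Phi'$ times the ratio $d\,\mu_x/(r\mu_x')$. As $N\to\infty$, the argument of $\Phi'$ tends to zero in probability, and $f$ becomes constant on the scale $h_k$. In the interior this gives the limit $-a$.

At a face, rescale by $h_k$. Dominated convergence gives the limit
$$-a\int_{x_1>0,\ |x|<r_x}\frac{d}{r_x\,\mu_x'(r_x)}\,dx ,$$
computed for Lebesgue measure on a half-space at a fixed mass. The set $\{|x|=r_x\}$ is null, because $r_x$ depends only on $x_1$.

Substitute $x=r_xv$. Since $c_dr_x^dm(v_1)$ is constant, the Jacobian is $r_x^d\big(1-v_1m'(v_1)/(d\,m(v_1))\big)$. Also $r_x\mu_x'(r_x)=c_dr_x^d\big(d\,m(v_1)-v_1m'(v_1)\big)$. The integral is therefore $\mathbb E[1_{\{Z_1>0\}}/m(Z_1)]=\log2$, as in (5).

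For (iii), let $\alpha_0$ and $\alpha_1$ be the suprema of $|A_x(v)|$ and $|vA_x'(v)|$ over $x$ and $v\asymp k/N$. Both are $O(\epsilon)$, and
$$\log(V/U)=-A_x(U)+\tfrac12A_x(U)^2+O(\alpha_0\alpha_1+\epsilon^3).$$
Only interior centers contribute. For these, the ratio $d\,\mu_x/(r\mu_x')$ is $1+O(r)$, and its derivative in $\log r$ is $O(r)$. Hence $\partial\Psi_x\to\Phi'(0)$ and $\partial^2\Psi_x\to\Phi''(0)$, boundedly and in probability. Taylor's theorem gives
$$R_k=\frac b2\,\mathbb E\int f(x)A_x(U)^2dx+O(\alpha_0\alpha_1)+o(\epsilon^2).$$
The Lipschitz condition gives $|A_x-g(x)/f(x)|+\alpha_1\le C\epsilon h_k/h$. The grid condition gives $\alpha_0\le C\epsilon h/h_k$, since only cubes that meet the surface of the ball contribute to $A_x$. These bounds prove (iii). ∎

### D. Proof of Theorem 3(a)

Choose a small $\eta>0$ and then a large $R$. Consider $\lceil\sup_N\|w\|_1/\eta\rceil$ disjoint intervals $[h/R,Rh]$, where each $h$ is a fixed multiple of $h_*$. For one of them, the weights with $h_k$ in that interval have total absolute value at most $\eta$.

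Fix this $h\asymp h_*$. Let $w^+$ be the sum of the weights with $h_k>Rh$, and let $w^-$ be the sum of those with $h_k<h/R$. Since the weights sum to one, $\max(w^+,w^-)\ge1/3$. Fix $\tau\in(0,1]$. The constants below do not depend on $\tau$.

*Case 1: $w^+\ge1/3$.* Let $\zeta_1$ and $\zeta_0$ be the uniform densities on $[\frac14,\frac34]^{d-1}$ and $[\frac14,\frac34]^d$. Take
$$g(x)=\tau\delta_N\big(h^{-1}1_{\{x_1<h\}}\zeta_1(x_2,\dots,x_d)-\zeta_0(x)\big).$$
Then $\|g\|_\infty=O(\delta_N^{1/2})$. By Lemma 8(i) and (ii), the ratio $\Delta_k(g)/(\tau\delta_N)$ is bounded. For large $N$, it is within $\eta$ of $a(1-\log2)$ when $h_k>Rh$, and within $\eta$ of zero when $h_k<h/R$.

For small $\eta$, the mean of $\hat G_w$ therefore moves by at least $c\tau\delta_N$ in absolute value. By (1), the $\chi^2$ divergence of the perturbed sample from the null is
$$\Big(1+\int g^2/f\Big)^M-1\le\exp(CN\tau^2\delta_N^2/h)-1\le C\tau^2 .$$

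*Case 2: $w^-\ge1/3$.* Fix a nonzero $\gamma\in C_c^\infty((0,1)^d)$ with integral zero. Let $\gamma_1,\dots,\gamma_n$ be its rescaled copies on the $n\asymp h^{-d}$ grid cubes of side $h$ inside $[\frac14,\frac34]^d$. With independent uniform signs $\xi_j$, take
$$g=(\tau\delta_N)^{1/2}\sum_j\xi_j\gamma_j .$$
Over the signs, the linear term $\sum_kw_k\int g\psi_k$ has mean zero and standard deviation $O(\delta_N^{1/2}h^{d/2})$. This is $o(\delta_N)$ because $d\ge3$.

We have $\int g^2/f\asymp\tau\delta_N$. By Lemma 8(iii), $\sum_kw_kR_k\ge c\tau\delta_N$ for all signs, once $\eta$ is small and $R,N$ are large. With $\xi'$ an independent copy of $\xi$, the $\chi^2$ divergence of the mixture from the null is
$$\mathbb E\Big(1+\tau\delta_N\sum_j\xi_j\xi_j'\int\gamma_j^2/f\Big)^M-1\le\exp(CN^2\tau^2\delta_N^2h^d)-1\le C\tau^2 .$$

*Both cases.* We have found a law $\bar P$ within total variation distance $C\tau$ of the null law $P_0$. Suppose that the translation is positive. Lemma 7, applied under the null and under each perturbation, gives uniformly in $x$
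$$P_0\big(\hat G_w>x-c\tau\delta_N/2\big)\le\bar P(\hat G_w>x)+o(1)\le P_0(\hat G_w>x)+C\tau+o(1).$$
If the translation is negative, apply the same argument to $-\hat G_w$. Thus every interval of length $c\tau\delta_N/4$ has null probability at most $C\tau+o(1)$. Rescaling $\tau$ and enlarging $C$ gives the stated bound. The variance bound follows from Chebyshev's inequality. ∎

### E. Proof of Theorem 4

For (a), choose $\vartheta_N$ so that $g=\epsilon_N(g_1\cos\vartheta_N+g_2\sin\vartheta_N)$ is orthogonal to $\sum_kw_k\psi_k$. If $f$ is uniform, each $\psi_k$ is constant on $[\frac14,\frac34]^d$, so every angle has this property.

By Lemma 8(iii), the mean of $\hat G_w$ moves by $O(\epsilon_N^2)=o(\delta_N)$. By Lemma 7, the estimators under the two hypotheses can be coupled so that they differ by $o(\delta_N)$ in probability. Theorem 3(a) then gives uniform convergence of the difference of their distribution functions. A Taylor expansion of $\varphi$ gives $G=(\frac b2+o(1))\int g^2/f\asymp\epsilon_N^2$.

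For (b), apply Chebyshev's inequality with Theorem 2(b). Under the null, the rejection probability is at most $C/t^2$. If $G\ge2t\delta_N$, the acceptance probability is at most
$$\Pr\big(|\hat G_w-G|\ge G/2\big)\le C\left(\frac1{NG}+\frac{\delta_N^2}{G^2}\right)\le\frac C{t^2}+o(1).\qquad∎$$
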